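# More Validation Data Can Be Exponentially Worse for Evolutionary Neural Architecture Search without Re-evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary neural architecture search (ENAS) selects architectures by their classification accuracy. Lv, Qian and Sun proved that the (1+1)-ENAS algorithm solves their problem UNIFORM in expected time $\Theta(n)$ when accuracy is known exactly, and they left noisy fitness open. We determine how far this guarantee extends under validation noise. Weights are still trained ideally and ties favor the offspring. Each offspring is now scored once on $m$ fresh random points and keeps its score. For both local and global mutation, we prove that the runtime $T$ satisfies

$$\ln \mathbb E[T]=\Theta\Big(\ln n+\min\Big\{m,\frac{n^2}{m}\Big\}+\min\Big\{\frac m{n^2},\frac{n^4}{m}\Big\}\Big).$$

Thus the expected runtime is polynomial at $m=1$, exponential at $m=n$, polynomial at $m=n^2$, and exponential again at $m=n^3$. The linear bound survives if and only if $m=\Omega(n^4)$. All lower bounds also hold for the median runtime.

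## 1 Introduction

ENAS designs a neural network by repeatedly mutating an architecture and keeping the candidates with the best accuracy. In practice, accuracy is estimated from finitely many examples, and the resulting noise affects the search [Dushatskiy et al., 2022]. Since evaluation is expensive, a candidate is often scored only once.

Runtime analysis of ENAS on an explicit classification task began with Lv et al. [2024]. They introduced the problem UNIFORM and proved an expected runtime of $\Theta(n)$ for local and global mutation. Lv et al. [2025] extended the analysis to multiclass classification. Both works use exact accuracy, and the first names noise from finite data as an open problem. Fischer et al. [2024] considered sample-based evaluation, but for evolving the parameters of a fixed network.

For other search heuristics, the consequences of keeping a noisy score have been studied before. Arnold and Beyer [2002] showed that the (1+1) evolution strategy overvalues its parent, which lowers its success probability. Sudholt and Thyssen [2012] proved that optimistic evaluations can trap an ant colony optimizer. In the other direction, Antipov and Doerr [2025] proved that the (1+1) EA on LeadingOnes tolerates much stronger prior noise without re-evaluation than with it. For the version with re-evaluation, Sudholt [2021] had determined the runtime exponent up to a constant factor; it is monotone in the noise probability. He also gave a rugged landscape on which noise helps.

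This paper determines the runtime exponent on UNIFORM, up to a constant factor, for every sample size $m$. We retain the problem, ideal training, initialization, mutation and tie rule of Lv et al. [2024]. The only change is that each candidate is scored once on $m$ fresh points. For this model and for both mutations, our contributions are the following.

- We prove that the expected runtime is $O(n)$ exactly when $m=\Omega(n^4)$.
- We prove that it is polynomial in exactly three separate ranges: $m=O(\log n)$, $m$ within a factor $O(\log n)$ of $n^2$, and $m=\Omega(n^4/\log n)$. In particular, raising $m$ from $n^2$ to $n^3$ raises the expected runtime from $O(n^2\log n)$ to $e^{\Theta(n)}$, although UNIFORM has no local optima other than the global ones.
- We give two drift arguments, one for each direction, based on how improbable the stored score is. The upper bound accounts for rare scores that cause very long waits.

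The two exponential peaks come from the geometry of UNIFORM. Its triangles have area $\Theta(1/n)$ and its segments have area $\Theta(1/n^3)$. Each peak occurs where a region of one kind receives about one sample point.

## 2 Preliminaries

We write $a^+=\max\{a,0\}$ and $[k..l]=\{k,\dots,l\}$. Throughout, $n=4q$ is a sufficiently large multiple of four. The letters $c,C$ denote positive constants that may change between occurrences and never depend on $n$ or $m$.

### 2.1 Neural Architecture

A network is an OR of blocks of types A, B and C, which compute the intersection of one, two and three half-planes, respectively. An architecture is a triple $x=(n_A,n_B,n_C)$ of non-negative block counts. Under the training strategy of Lv et al. [2024], the three types cover a segment, a sector and a triangle of the unit disc.

### 2.2 ENAS Algorithm

An *operation* is one of the following:

- adding a block of a given type, with probability $1/9$ per type;
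- removing a block of a given type, with probability $1/9$ per type;
- changing a block into another type, with probability $1/18$ per ordered pair of types.

An operation has no effect if the block it requires is absent. A mutation performs $K$ independent operations. For *local* mutation $K=1$, and for *global* mutation $K-1\sim\mathrm{Pois}(1)$.

The (1+1)-ENAS algorithm stores an architecture $x_t$ and a score $s_t$, where smaller scores are better.

1. Draw the three coordinates of $x_0$ independently and uniformly from $[0..q]$. Evaluate $x_0$ to obtain $s_0$.
2. Mutate $x_t$ into $y$. Evaluate $y$ to obtain $S$.
3. If $S\le s_t$, *accept* and set $(x_{t+1},s_{t+1})=(y,S)$. Otherwise keep $(x_t,s_t)$. Return to Step 2.

The runtime $T$ is the first $t$ for which $x_t$ has true accuracy 1.

Let $Q(x,y)$ be the probability of mutating $x$ into $y$. The kernel of one operation is symmetric, so $Q$ is symmetric. Under both mutations, each single addition has probability at least $\kappa=1/(9e)$. Moreover, $\mathbb E[K]\le2$ and all exponential moments of $K$ are finite.

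## 3 Constructing the Noisy Problem

### 3.1 Problem Definition

UNIFORM cuts the unit disc into $n$ equal sectors, each consisting of a triangle and a segment. The positive class comprises $2q$ segments, $q$ whole sectors and $q$ triangles.

We use the fitness formula in Lemma 1 of Lv et al. [2024]. Subtracting it from 1 gives the true error

$$p(x)=\tau\,u(x)+\sigma\,v(x),$$

where

$$\tau=\frac{\sin(2\pi/n)}{2\pi}=\frac{1-o(1)}{n},\qquad \sigma=\frac1n-\tau=\frac{2\pi^2/3-o(1)}{n^3},$$

and

$$u(x)=(2q-n_B-n_C)^+,$$

$$v(x)=\big(3q-n_A-\min\{n_B,q\}\big)^++\big(\min\{n_B-q,\ q-n_C\}\big)^+ .$$

Here $u$ and $v$ count the misclassified triangles and segments. In their notation, $u=n/2-i$ and $v=3n/4-j$.

**Definition 1 (Sampled UNIFORM).** An evaluation of $x$ draws $m\ge1$ fresh independent uniform points from the disc and returns the number that are misclassified. Its result has distribution $\mathrm{Bin}(m,p(x))$. Every offspring is evaluated, even if its architecture has occurred before.

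An optimal offspring scores 0 and is always accepted. Hence $T$ is also the time at which an optimum is first generated.

Put $\nu=m\tau$ and $\mu=m\sigma$, so that the mean score is $\lambda(x)=\nu u(x)+\mu v(x)$. For non-optimal $x$, let $\Delta(x)=\nu$ if $u(x)>0$, and $\Delta(x)=\mu$ otherwise. For $\Delta\in\{\nu,\mu\}$, define

$$h_\Delta=\min\{n\Delta,\ n/\Delta\}\le n .$$

Our bounds involve the quantity

$$H=\min\{m,\ n^2/m\}+\min\{m/n^2,\ n^4/m\}=\Theta(\max\{h_\nu,h_\mu\}).$$

**Lemma 1.**

(a) We have $u\le n/2$, $v\le n$ and $\tau n/2+\sigma n\le2/3$. One operation changes $u$ by at most 1, $v$ by at most 2, and $\lambda$ by at most $2\nu$.

(b) Adding a block never increases $\lambda$, and $x+(2q,q,q)$ is always optimal. Moreover, $v(x)\ge2q-n_A$.

(c) Every non-optimal $x$ satisfies $\lambda(x)\le n\Delta(x)$. Some single addition produces an architecture $x^+$ with $\lambda(x^+)\le\lambda(x)-\Delta(x)$.

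*Proof.* Part (a) and the last two claims of (b) follow directly from the formulas. Adding an A- or C-type block increases neither $u$ nor $v$. Adding a B-type block increases $v$ by at most 1, and can do so only if $n_B+n_C<2q$. In that case $u$ decreases by 1, and $\nu>\mu$.

For (c), first let $u>0$. Then $\lambda\le2m/3\le n\nu$, and we add a C-type block. Now let $u=0$, so that $\lambda\le n\mu$. If the first term of $v$ is positive, add an A-type block. Otherwise $v=q-n_C$, and we add a C-type block. ∎

### 3.2 Fitness Distribution

For $S\sim\mathrm{Bin}(m,\lambda/m)$ and $s\in[0..m]$, define

$$F(\lambda,s)=P(S\le s),\qquad w(\lambda,s)=-\ln F(\lambda,s),\qquad r(\lambda,s)=P(S=s\mid S\le s).$$

We call $w_t=w(\lambda(x_t),s_t)$ the *luck* of the parent. A fresh evaluation of the parent would match or beat its stored score with probability $e^{-w_t}$. This logarithmic transformation is classical in the theory of record values [Arnold et al., 1998].

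The function $w$ is non-decreasing in $\lambda$ and non-increasing in $s$. We also use $F(\lambda,\lceil\lambda\rceil)\ge1/2$ [Kaas and Buhrman, 1980]. The following estimates are proved in the Appendix.

**Lemma 2.** Let $0<\lambda\le2m/3$ and $0\le\lambda'\le2m/3$. Write $w=w(\lambda,s)$ and $w'=w(\lambda',s)$.

(a) $w\le3\lambda$ and $\lambda-s\le\sqrt{2\lambda w}$.

(b) $r(\lambda,s)\le40\sqrt{(1+w)/\lambda}$.

(c) $|\sqrt{1+w}-\sqrt{1+w'}|\le120\,|\lambda-\lambda'|/\sqrt\lambda$.

(d) $|F(\lambda,s)-F(\lambda',s)|\le\min\{3,\,240/\sqrt\lambda\}\,|\lambda-\lambda'|$.

(e) If $w\ge2$ and $\lambda'\le\lambda-\Delta$ with $\Delta>0$, then $w-w'\ge\min\{w/2,\ \Delta\sqrt{w/(8\lambda)}\}$.

### 3.3 State Space Partition

Consider a number $h\ge1$ and a stopping time $\theta\le T$. We call $(h,\theta)$ *admissible* if $h_{\Delta(x_t)}\le h$ for all $t<\theta$.

If $\lambda(x_t)>h$ at such a time, then $n\Delta(x_t)>h$, and admissibility forces $n/\Delta(x_t)\le h$. Together with Lemma 1(c), this gives

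$$\lambda(x_t)>h\quad\Longrightarrow\quad \Delta(x_t)^2\ge\lambda(x_t)/h. \tag{1}$$

Set $W=\lceil C_0h\rceil$, where $C_0\ge32$ is an absolute constant chosen in Lemma 3. A state is *lucky* if its luck exceeds $W$, and *ordinary* otherwise. Ordinary states are of three kinds:

- Kind I: $\lambda(x)>8W$.
- Kind II: $\lambda(x)\le8W$ and $s>0$.
- Kind III: $\lambda(x)\le 8W$ and $s=0$.

A generation is classified by the state in which it starts.

## 4 Runtime Analysis

All results concern the algorithm of Section 2.2 on Sampled UNIFORM, with either mutation. When a parent state $(x,s)$ is fixed, we write $w=w(\lambda(x),s)$ and $w_y=w(\lambda(y),s)$. An offspring $y$ is then accepted with probability $e^{-w_y}$.

### 4.1 Upper Bounds

**Theorem 1.** For every $m\ge1$,

$$\mathbb E[T]\le Cn^2(\ln n)\,e^{CH}.$$

If $m\ge n^3$, then $\mathbb E[T]\le Cn\,e^{CH}$.

The proof first charges the time spent in lucky states to the ordinary generations. It then counts the ordinary generations of each kind.

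**Lemma 3.** Let $(h,\theta)$ be admissible. Suppose that the initial score is freshly drawn, or that the initial state is ordinary. If $N$ is the number of ordinary generations before $\theta$, then

$$\mathbb E[\theta]\le e^{2W}+e^{W/2}\,\mathbb E[N].$$

*Proof.* For $w\ge0$, define

$$\Phi(w)=\frac{W^2}{2(w+W)},\qquad \varphi(w)=-\Phi'(w)\le\frac12,\qquad V(w)=\varphi(w)\,e^{w+\Phi(w)} .$$

The function $V$ is increasing, because $(\ln V)'=1-\varphi-2/(w+W)>0$.

Let $S$ be a fresh score of $y$. Put $F_j=F(\lambda(y),j)$ and $F_{-1}=0$. Monotonicity of $V$ gives

$$
\begin{aligned}
\mathbb E\big[V(w(\lambda(y),S))\,\mathbf 1_{\{S\le s\}}\big]
&=\sum_{j\le s}(F_j-F_{j-1})V(-\ln F_j)\\
&\le\int_0^{F_s}V(-\ln\xi)\,d\xi=e^{\Phi(w_y)}-1 .
\end{aligned}
\tag{2}
$$

Let $\rho=\sum_yQ(x,y)e^{w-w_y}$. By (2), the expected one-step change of $V(w_t)$ is at most

$$\sum_yQ(x,y)e^{\Phi(w_y)}-1-\rho\,\varphi(w)e^{\Phi(w)}. \tag{3}$$

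In every state, this is at most $e^{W/2}-1$.

Next, $\Phi(w_y)\le\Phi(w)+(w-w_y)^+/2$. Jensen's inequality therefore also bounds (3) by

$$e^{\Phi(w)}\big(1+\sqrt\rho-\varphi(w)\rho\big)-1. \tag{4}$$

Suppose the state is lucky, and put $z=w/W>1$. Lemma 2(a) gives $\lambda(x)\ge w/3>h$. By (1) and Lemma 2(e),

$$w-w_{x^+}\ge\sqrt{w/(8h)}\ge\sqrt{C_0z/8}.$$

Hence $\rho\ge\kappa\exp(\sqrt{C_0z/8})$, whereas $\varphi(w)\ge1/(8z^2)$. Choose $C_0$ so large that these bounds imply $\varphi(w)\sqrt\rho\ge2$ for every $z\ge1$. Then $\sqrt\rho\ge4$, and (4) is at most $-1$.

Thus the drift before $\theta$ is at most $-1+e^{W/2}\mathbf 1_{\{w_t\le W\}}$. Under either initial condition, $\mathbb E[V(w_0)]\le e^{2W}$; for a fresh score, use (2) with $s=m$. Sum the drift up to $\min\{\theta,t\}$, use $V\ge0$, and let $t\to\infty$. ∎

**Lemma 4.** If $(h,\theta)$ is admissible, the expected number of generations of kind I before $\theta$ is at most $Cne^W$.

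*Proof.* Fix a state of kind I, and write $\lambda=\lambda(x)$ and $\Delta=\Delta(x)$. By (1), $\Delta\ge\sqrt{8C_0}\ge16$. Let $\bar s=\min\{s,\lceil\lambda\rceil\}$. Then $F(\lambda,\bar s)\ge e^{-W}$, and Lemma 2(a) gives $\bar s\ge\lambda/2$.

We can generate a score of $x^+$ by drawing a score of $x$ and deleting each error independently with probability $1-\lambda(x^+)/\lambda\ge\Delta/\lambda$. Given that the first score is at most $\bar s$, the result is stochastically at most $\bar s-\mathrm{Bin}(\bar s,\Delta/\lambda)$. This binomial variable has mean at least $\Delta/2\ge8$. By Chebyshev's inequality, it is at least $\Delta/4$ with probability at least $1/2$.

So, with probability at least $\kappa e^{-W}/2$, the new stored score is at most

$$\bar s-\Delta/4\le\min\{s-\Delta/4,\ n\Delta\}.$$

Stored scores are non-negative and never increase. This event can therefore occur at most $4n+1$ times for each of the two values of $\Delta$. ∎

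**Lemma 5.** Let $h=\max\{1,h_\nu,h_\mu\}$. The expected number of generations of kind III before $T$ is at most $Cn^2(\ln n)e^{3W}$. If $m\ge n^3$, it is at most $e^{CW}$.

*Proof.* Once the stored score is 0, an offspring $y$ is accepted with probability $a(y)=(1-p(y))^m\le e^{-\lambda(y)}$. We must count the visits before $T$ to

$$\mathcal U=\{x:a(x)\ge e^{-W}\}.$$

This set is closed under adding blocks.

*The case $m\ge n^3$.* Here $\Delta(x)\ge1$. Call an offspring *good* if $\lambda(y)\le\lambda(x)-1$. Good offspring are generated with probability at least $\kappa$, and they have higher acceptance probabilities than all others. Hence an accepted offspring is good with probability at least $\kappa$.

From $\mathcal U$, at most $W$ consecutive good acceptances reach an optimum. The expected number of acceptances from parents in $\mathcal U$ is therefore at most $W\kappa^{-W}$. Each such parent accepts with probability at least $\kappa e^{-W}$ per generation. This gives the bound $e^{CW}$.

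*General $m$.* The chain is reversible with respect to $a$. Its Dirichlet form is

$$\mathcal E(f,g)=\sum_{\{x,y\}}Q(x,y)a(x)a(y)\,(f(x)-f(y))(g(x)-g(y)).$$

We use the path method of Diaconis and Stroock [1991]. Join each $x\in\mathcal U$ to the optimum $x+(2q,q,q)$ by $n$ additions in a fixed order. Every edge used has weight at least $\kappa e^{-2W}$ and lies on at most $n$ of these paths. By Cauchy–Schwarz, every finitely supported $f$ that vanishes on the optima satisfies

$$\sum_{x\in\mathcal U}f(x)^2\le\Lambda\,\mathcal E(f,f),\qquad \Lambda=n^2e^{2W}/\kappa. \tag{5}$$

Start a *round* at a non-optimal $z\in\mathcal U$. Put $R=\lceil\Lambda^2\rceil$, and let $D$ consist of the non-optimal architectures within $\ell_\infty$-distance $R$ of $z$. The round ends at the exit time $\theta$ from $D$. Since $D$ is finite and can be left from each of its points, $\theta$ has finite mean.

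Let $G(x)$ be the expected number of visits to $x$ before $\theta$, and put $g=G/a$. With $P$ denoting the transition kernel, we have $G(y)=\mathbf 1_{\{y=z\}}+\sum_xG(x)P(x,y)$ on $D$. By reversibility, $\mathcal E(g,f)=f(z)$ whenever $f$ vanishes outside $D$.

For $\xi>0$, take $f=\min\{g,\xi\}$. Comparing the sums edge by edge gives

$$\mathcal E(f,f)\le\mathcal E(g,f)\le\xi.$$

By (5), at most $\Lambda/\xi$ points of $\mathcal U$ have $g\ge\xi$. So the $k$-th largest value of $g$ on $\mathcal U$ is at most $\Lambda/k$. Since $G\le g$,

$$\sum_{x\in\mathcal U}G(x)\le\Gamma:=\Lambda\big(1+3\ln(2R+1)\big).$$

Lemma 3 gives $\mathbb E[\theta]\le e^{2W}+e^{W/2}\Gamma\le R/4$, because $e^{2W}\le\Lambda$ and $\Lambda$ is large. A round that ends at a non-optimal point requires more than $R$ operations. By Wald's identity and Markov's inequality, this has probability at most $2\mathbb E[\theta]/R\le1/2$.

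After a failed round, start the next one as soon as the chain is in $\mathcal U$. The expected total number of visits is at most $2\Gamma\le Cn^2(\ln n)e^{3W}$. ∎

*Proof of Theorem 1.* Take $h=\max\{1,h_\nu,h_\mu\}$ and $\theta=T$, so that $W\le C(1+H)$.

In a generation of kind II, the offspring is $x^+$ and scores 0 with probability at least $\kappa e^{-24W}$, by Lemma 2(a). No generation of kind II follows this event. Their expected number is thus at most $e^{24W}/\kappa$.

Lemmas 4 and 5 bound the other two kinds. Substituting the three bounds into Lemma 3 proves both claims. ∎

### 4.2 Lower Bounds

**Theorem 2.** For every $m\ge1$, with probability at least $1/2$,

$$T\ge cn\,e^{cH}.$$

**Theorem 3.** For every $m\ge1$, with probability at least $1/2$,

$$T\ge \frac{cn^2}{1+m/n^2}.$$

The idea for Theorem 2 is that an acceptance tends to add a constant amount of luck. While the luck is a small fraction of $h_\Delta$, improving the architecture removes much less than that. Luck therefore accumulates, and acceptances become exponentially rare.

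**Lemma 6.** There are constants $0<\varepsilon\le1/24$ and $h_0$ with the following property. Let $\Delta\in\{\nu,\mu\}$ satisfy $h_\Delta\ge h_0$, and put $t^*=\lfloor\varepsilon ne^{\varepsilon h_\Delta}\rfloor$. Start in any state, and let $\theta$ be a stopping time such that

$$\Delta(x_t)=\Delta\quad\text{and}\quad\lambda(x_t)\ge n\Delta/16\qquad\text{for all }t<\theta .$$

Then, with probability at least $9/10$, the mutations accepted in the first $\min\{\theta,t^*\}$ generations contain fewer than $n/16$ operations in total.

*Proof.* Let $\ell=\varepsilon h_\Delta$, and take $h_0\ge1/\varepsilon$, so that $\ell\ge1$. We analyze $M_t=\min\{w_t,\ell\}$. Fix a state before $\theta$ and write $M=M_t$.

*Loss of luck.* A mutation with $K$ operations satisfies $\lambda(y)\ge\lambda(x)-2\Delta K$. This follows from Lemma 1(a), using $u(x)=0$ when $\Delta=\mu$. Lemma 2(c) and monotonicity give

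$$\sqrt{1+w_y}\ge\sqrt{1+w}-960K\sqrt{\Delta/n}\ge\sqrt{1+M}-960K/\sqrt{h_\Delta}.$$

Since $1+M\le2\varepsilon h_\Delta$, it follows that

$$w_y\ge M-\delta K,\qquad \delta=1920\sqrt{2\varepsilon}.$$

Choose $\varepsilon$ so that $\delta\le1$, and let $C_1=\mathbb E[Ke^K]$. The offspring is accepted with probability at most $e^{-M+K}$, so

$$\mathbb E[K\mathbf 1_{\{\text{accept}\}}]\le C_1e^{-M}. \tag{6}$$

After acceptance, its luck is at least $w_y$. Hence $\mathbb E[(M_t-M_{t+1})^+]\le\delta C_1e^{-M}$.

*Gain of luck.* Suppose $M\le\ell-1$, so that $M=w$. Put $\lambda'=\lambda(x^+)$. Then $\lambda'\ge n\Delta/32\ge h_\Delta/32$. Whenever $w(\lambda',j)\le\ell$, Lemma 2(b) gives

$$r(\lambda',j)\le320\sqrt\varepsilon\le1/2.$$

For such $j$, we have $j\ge1$ and $w(\lambda',j-1)\le w(\lambda',j)+\ln2$.

Start from $j=s$, where $w(\lambda',s)\le M$, and decrease $j$. We reach a value with

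$$M+1\le w(\lambda',j)\le M+1+\ln2 .$$

If the offspring is $x^+$ and scores at most $j$, then $M_t$ increases by at least 1. This has probability at least $c_1e^{-M}$, where $c_1=\kappa/(2e)$.

*Combining the estimates.* Require also $\delta C_1\le c_1/2$. In every state before $\theta$,

$$\mathbb E[M_{t+1}-M_t]\ge\tfrac12c_1e^{-M_t}-c_1e^{1-\ell}.$$

Sum this inequality up to $\min\{\theta,t^*\}$, and use $0\le M_t\le\ell$ and (6). The expected number of accepted operations is at most

$$\frac{2C_1}{c_1}\big(\ell+c_1e^{1-\ell}t^*\big)\le C\varepsilon n,$$

where $C$ does not depend on $\varepsilon$. For small enough $\varepsilon$, Markov's inequality proves the claim. ∎

To apply Lemma 6 to the segments, we need many of them to remain misclassified when the triangles are finished. The next lemma provides this, and it also yields Theorem 3. It uses the statistic

$$Z=3n_A+n_B+n_C,$$

on which selection for triangles exerts no drift as long as A-type blocks are available. Define

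$$\alpha=(Z-5q)^+,\quad\beta=(n_B-2q)^+,\quad\gamma=(n_C-2q)^+,\quad\Psi=\alpha^2+\beta^2+\gamma^2 .$$

Let $\zeta$ be the first time that $\Psi(x_t)\ge(q/4)^2$. Initially $\Psi=0$. Every optimum has $n_A\ge2q$ and $n_B+n_C\ge2q$, hence $Z\ge8q$. Therefore $\zeta\le T$.

**Lemma 7.** Let $\eta=\min\{\mu,\sqrt{\mu/n}\}$. Every stopping time $\theta$ with finite mean satisfies

$$P(\zeta\le\theta)\le C(1+n\eta)\,\mathbb E[\theta]/n^2 .$$

*Proof.* By optional stopping and Markov's inequality, it suffices to bound the drift of $\Psi$ before $\zeta$ by $C(1+n\eta)$. Before $\zeta$, we have

$$\alpha,\beta,\gamma<q/4,\qquad Z<21q/4,\qquad n_B+n_C<9q/2.$$

Let $d_Z,d_B,d_C$ be the changes of $Z,n_B,n_C$ proposed by the mutation. Then $|d_Z|\le3K$ and $|d_B|,|d_C|\le K$. The inequality $((b+d)^+)^2\le(b^+)^2+2b^+d+d^2$ bounds the drift by

$$2\,\mathbb E\big[(\alpha d_Z+\beta d_B+\gamma d_C)F(\lambda(y),s)\big]+11\,\mathbb E[K^2]. \tag{7}$$

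Mutations with $K>q/6$ contribute $O(1)$ to (7). We now condition on a value $K\le q/6$.

*Removing the influence of segments.* If $u(y)>0$, then $\lambda(y)\ge\nu\ge n\mu$. If $u(y)=0$, then

$$3n_A(y)\le Z(y)-2q<15q/4,$$

so $v(y)\ge3q/4$. In both cases, $\lambda(y)\ge n\mu/8$. By Lemma 2(d), $F(\lambda(y),s)$ differs by at most $CK\eta$ from

$$\widetilde F=F(\nu u(y)+\mu v(x),s).$$

Replacing it by $\widetilde F$ changes (7) by at most $Cn\eta$. The quantity $\widetilde F$ depends on $y$ only through $n_B(y)+n_C(y)$.

*The term with $\alpha$.* If $\alpha>0$, then $n_A>q/6\ge K$, so A-type blocks cannot run out during the mutation. Group the twelve operations as follows:

$$\{\text{add B},\,\mathrm A\to\mathrm B\},\quad\{\text{add C},\,\mathrm A\to\mathrm C\},\quad\{\text{remove B},\,\mathrm B\to\mathrm A\},\quad\{\text{remove C},\,\mathrm C\to\mathrm A\},$$

$$\{\text{add A},\,\text{remove A}\},\quad\{\mathrm B\to\mathrm C\},\quad\{\mathrm C\to\mathrm B\}.$$

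The sequence of groups determines the path of $(n_B,n_C)$. It therefore determines $\widetilde F$ and which operations have no effect.

Within each group, the mean change of $Z$ is zero. For effective operations in the first two groups, the changes are $+1$ and $-2$, with probabilities $2/3$ and $1/3$. In the next two groups, the signs are reversed. The fifth group gives $\pm3$ with equal probabilities, and the last two give 0. Hence $\mathbb E[d_Z\widetilde F\mid K]=0$.

*The terms with $\beta$ and $\gamma$.* If $K>\beta$, then $|\beta d_B|\le K^2$. If $K\le\beta$, then $n_B\ge2q$ throughout the mutation, so $\widetilde F$ is constant. Each operation then decreases $n_B$ with probability $2/9$ and increases it with probability at most $2/9$. Hence $\mathbb E[d_B\widetilde F\mid K]\le0$. The same argument applies to $\gamma$.

Altogether, (7) is at most $C(1+n\eta)$. ∎

*Proof of Theorem 2.* We may enlarge the constant $h_0$ as needed. Since $H=\Theta(\max\{h_\nu,h_\mu\})$, it suffices to treat the following three cases.

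(1) *Both $h_\nu$ and $h_\mu$ are below $h_0$.* The count $n_A$ must increase by at least $q$. Since $\mathbb E[K]\le2$, Markov's inequality gives $P(T\le q/4)\le1/2$.

(2) *$h_\nu\ge h_0$.* With probability at least $3/4$, one of the initial counts $n_B,n_C$ is at most $q/2$. In that event, $u(x_0)\ge n/8$. Apply Lemma 6 with $\Delta=\nu$, stopping when $u<n/16$. Fewer than $n/16$ accepted operations cannot cause this stop. Thus

$$P\big(T>\varepsilon ne^{\varepsilon h_\nu}\big)\ge\tfrac34\cdot\tfrac9{10}>\tfrac12 .$$

(3) *$h_\mu\ge h_0$.* For $h_0\ge7$, this implies $m\ge n^2$, and so $\nu\ge2n/3$. Let $T_1$ be the first time that $u(x_t)=0$.

The pair $(2,T_1)$ is admissible, and its threshold $W$ is a constant. Before $T_1$, we have $\lambda\ge\nu>8W$, so all ordinary states are of kind I. Lemmas 3 and 4 give $\mathbb E[T_1]\le Cn$.

Since $\eta\le h_\mu^{-1/2}$, Lemma 7 yields

$$P(\zeta\le T_1)\le C\big(1/n+h_\mu^{-1/2}\big)\le1/10$$

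for large $h_0$. If $\zeta>T_1$, then $x_{T_1}$ has $3n_A<21q/4-2q$, and therefore $v(x_{T_1})\ge n/8$.

Given the history before $T_1$ and the architecture accepted at $T_1$, the score $s_{T_1}$ is a binomial variable of mean at most $n\mu$, conditioned not to exceed the previous score. This conditioning cannot increase its mean. Hence

$$P(s_{T_1}>\nu/2)\le2n\mu/\nu=O(1/n).$$

Suppose that $v(x_{T_1})\ge n/8$ and $s_{T_1}\le\nu/2$. Apply Lemma 6 from time $T_1$ with $\Delta=\mu$, stopping when $u>0$ or $v<n/16$.

By the Chernoff bound, an offspring with $u>0$ is accepted with probability at most $e^{-\nu/8}\le e^{-n/12}$. As $t^*\le ne^{n/24}$, the probability of stopping for this reason within $t^*$ generations is $o(1)$. By Lemma 6, the probability of stopping for the other reason within that time is at most $1/10$. Consequently,

$$P\big(T>\varepsilon ne^{\varepsilon h_\mu}\big)\ge4/5-o(1)\ge1/2 .\qquad∎$$

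*Proof of Theorem 3.* Apply Lemma 7 to a deterministic time $t$. Since $\zeta\le T$ and $n\eta\le n\mu\le7m/n^2$,

$$P(T\le t)\le C(1+m/n^2)\,t/n^2 .$$

Take $t=\lfloor cn^2/(1+m/n^2)\rfloor$ with $c$ small enough. ∎

### 4.3 Dependence on the Sample Size

**Corollary 1.** On Sampled UNIFORM with $m=m(n)$, both mutations have the following properties.

(a) $\ln\mathbb E[T]=\Theta(\ln n+H)$.

(b) $\mathbb E[T]$ is polynomially bounded if and only if there is a constant $C$ such that, for every large $n$,

$$m\le C\ln n,\qquad\text{or}\qquad\frac{n^2}{C\ln n}\le m\le Cn^2\ln n,\qquad\text{or}\qquad m\ge\frac{n^4}{C\ln n}.$$

(c) $\mathbb E[T]=O(n)$ if and only if $m=\Omega(n^4)$.

*Proof.* Part (a) combines Theorems 1 and 2. Part (b) restates the condition $H=O(\ln n)$.

For (c), if $m=\Omega(n^4)$, then $H=O(1)$ and the second bound of Theorem 1 applies. Conversely, suppose $\mathbb E[T]=O(n)$. Theorem 3 gives $m=\Omega(n^3)$, and Theorem 2 gives $\min\{m/n^2,n^4/m\}=O(1)$. Together these imply $m=\Omega(n^4)$. ∎

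The table shows the bounds at five sample sizes.

| Sample size $m$ | Expected runtime |
|---|---|
| $1$ | $\Omega(n^2)$ and $O(n^2\log n)$ |
| $n$ | $e^{\Theta(n)}$ |
| $n^2$ | $\Omega(n^2)$ and $O(n^2\log n)$ |
| $n^3$ | $e^{\Theta(n)}$ |
| $n^4$ | $\Theta(n)$ |

At $m=n^2$, the sample is large enough to guide the search through the triangles. It then misses all misclassified segments with constant probability, so ties let the search keep moving. At $m=n^3$, segment errors become visible, and selection for lucky scores outpaces their correction.

## 5 Conclusion

We determined, up to a constant factor, the logarithm of the expected runtime of (1+1)-ENAS on UNIFORM when each candidate is scored once on a fresh sample. In this model, the linear guarantee of Lv et al. [2024] extends exactly to samples of size $\Omega(n^4)$. Below that size, more data can slow the search exponentially, and global mutation does not prevent this.

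The constants in the exponent remain open, as does a factor $\log n$ at $m=\Theta(1)$ and $m=\Theta(n^2)$. Our results concern the first hitting time under validation noise. They do not cover imperfectly trained weights, a fixed validation set shared by all candidates, or re-evaluation of the parent.

## Appendix

*Proof of Lemma 2.* Write $b_j=P(\mathrm{Bin}(m,\lambda/m)=j)$. Differentiating the binomial distribution function gives

$$\frac{\partial w}{\partial\lambda}=\frac{m-s}{m-\lambda}\,r(\lambda,s)\le3\,r(\lambda,s). \tag{8}$$

(a) Since $w(0,s)=0$ and $r\le1$, equation (8) gives $w\le3\lambda$. For $s<\lambda$, the Chernoff bound $F(\lambda,s)\le\exp(-(\lambda-s)^2/(2\lambda))$ gives the second claim. For $s\ge\lambda$, that claim is trivial.

(b) Put $d=\sqrt{\lambda(1+w)}$ and $k=\lfloor\lambda/(20d)\rfloor$. If $k=0$, the claimed bound exceeds 1. Otherwise $d\le\lambda/20$. Also $k\le d/20$, because $\lambda\le d^2$. By (a),

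$$s-k\ge\lambda-2d>0.$$

For $j\in[s-k+1..s]$, using $m-\lambda\ge\lambda/2$, we obtain

$$\frac{b_{j-1}}{b_j}=\frac j\lambda\cdot\frac{m-\lambda}{m-j+1}\ge\Big(1-\frac{2d}\lambda\Big)\Big(1-\frac{4d}\lambda\Big)\ge1-\frac{6d}\lambda .$$

As $6dk/\lambda\le3/10$, each of $b_{s-k},\dots,b_s$ is at least $b_s/2$. Hence $r\le2/(k+1)\le40d/\lambda$.

(c) By (8) and (b), $\partial_\lambda\sqrt{1+w}\le60/\sqrt\lambda$. Integrate and use $|\sqrt\lambda-\sqrt{\lambda'}|\le|\lambda-\lambda'|/\sqrt\lambda$.

(d) Since $e^{-w}\sqrt{1+w}\le1$, equation (8) and part (b) give

$$|\partial_\lambda F|=e^{-w}\,\partial_\lambda w\le\min\{3,\ 120/\sqrt\lambda\}.$$

Integrate as in (c).

(e) The median bound and $w\ge2$ imply $s<\lambda$. The median bound also gives $w(s,s)\le\ln2$.

As a function of $\xi$, the quantity $F(m\xi,s)$ is the survival function of the $(s+1)$-st smallest of $m$ independent uniform variables on $[0,1]$. The corresponding density is proportional to $\xi^s(1-\xi)^{m-s-1}$ and is log-concave. A log-concave density has a log-concave survival function [Bagnoli and Bergstrom, 2005]. Thus $w(\cdot,s)$ is convex.

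Convexity and monotonicity give

$$w-w'\ge(w-\ln2)\min\Big\{1,\frac{\Delta}{\lambda-s}\Big\}.$$

Finally, use $w-\ln2\ge w/2$ and $\lambda-s\le\sqrt{2\lambda w}$. ∎
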